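\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ori}{\mathsf{o}}
\newcommand{\des}{\mathsf{d}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{Hardness of predicting partial demand transfer\\ under real-time route recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On two parallel routes with supply and demand constraints, traffic guided by a navigation app converges to a unique equilibrium, which may leave part of the demand at the origin. We study how far this result of Toso, Frasca and Kibangou extends when their splitting rule is applied at every junction of an acyclic network, with proportional merges. Global stability survives on parallel links, and on any acyclic network with an equilibrium strictly below the critical densities. Beyond these cases, prediction is intractable. For every fixed rational penetration rate $\alpha\in(0,1)$, it is PSPACE-hard to distinguish whether an initially empty network eventually admits its whole demand or eventually rejects almost a fraction $\alpha$ of it. This holds with logit choices, affine travel times and routes of at most three links, on networks where every link would be almost empty without the app. The proof shows that such networks emulate continuous-time recurrent neural networks. It also yields a 17-link network whose admitted flow oscillates forever, and networks that fail after admitting all demand for an exponentially long time.
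\end{abstract}

\section{Introduction}

Navigation apps close a feedback loop around a road network. Densities determine the announced travel times, and the announced travel times determine where drivers go. Since roads have limited capacity and storage, an operator needs to know whether this loop will let the whole demand through.

Toso, Frasca and Kibangou \cite{tfk} studied this question on two parallel routes, each governed by supply and demand functions. They proved that the densities converge to a globally asymptotically stable equilibrium. They also found that this equilibrium can exhibit \emph{partial demand transfer}: a queue grows at the origin although the total capacity suffices. For logit choices with high or low compliance, they obtained explicit thresholds on the demand and on the penetration rate of the app. Their conclusion points to networks with internal nodes, where they note that uniqueness and monotonicity are lost. It calls for new stability arguments and for a systematic characterization of partial demand transfer on such networks.

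This paper gives a stability argument for acyclic networks in free flow. It then shows that no efficiently checkable characterization of partial demand transfer exists, unless $\mathrm{P}=\mathrm{PSPACE}$.

\subsubsection*{Contribution}
We use the single-commodity model obtained by placing the splitting rule of \cite{tfk} at every junction and merging flows in proportion to their demands. The \emph{depth} of a network is the largest number of links on a route.

First, we extend the stability theorem of \cite{tfk}. For locally monotone routing ratios, it holds on every network of depth one, and on every acyclic network with an equilibrium strictly below the critical densities (Theorem~\ref{t:stab}). At depth two, a fully transferring equilibrium can coexist with a partially transferring one (Proposition~\ref{p:two}).

Second, we prove our main result. At depth three, with logit ratios and affine travel times, predicting partial demand transfer from the empty initial state is PSPACE-hard (Theorem~\ref{t:hard}). The penetration rate can be any fixed rational $\alpha\in(0,1)$, and the load of every link without the app can be arbitrarily small. The two outcomes to be distinguished differ by almost a fraction $\alpha$ of the demand.

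Third, we identify the mechanism. Networks of depth three reproduce the equations of any sigmoidal recurrent neural network, up to an arbitrarily small disturbance (Theorem~\ref{t:emul}). This gives explicit examples of persistent oscillation and of exponentially delayed failure (Corollaries~\ref{c:osc} and~\ref{c:late}).

\subsubsection*{Related works}
Each of the two ingredients of \cite{tfk} is well behaved on its own. Como, Lovisari and Savla \cite{cls} prove global stability and throughput optimality for monotone distributed routing without supply constraints. Lovisari, Como, Rantzer and Savla \cite{lcrs} treat supply constraints with exogenous turning ratios, including the non-FIFO junction rule used here. They show that the $\ell_1$ distance between trajectories never increases, and deduce global stability of free-flow equilibria. Theorem~\ref{t:stab} extends the latter conclusion, on acyclic networks, to state-dependent ratios. Theorem~\ref{t:hard} shows what the two ingredients can do together outside free flow.

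Daganzo \cite{daganzo} observed that a queue on a short route can block the origin while an alternative stays unused. Partially transferring Wardrop equilibria of parallel multi-link routes are characterized in \cite{selfish}, and stabilizing information signals for parallel paths are designed in \cite{garjani}. Multiple equilibria caused by a merge appear, in another model, in \cite{nie}. Oscillation or loss of stability is known to result from delayed information \cite{delay}, from separate dynamics for the routing ratios \cite{bp}, from FIFO diverges \cite{jin,laif}, and from spillback in Nash flows over time \cite{zsn}. Our networks have no delays, no FIFO blocking and no anticipation, and their routing ratios are static functions of the current densities.

The closest complexity results we know concern games with point queues. Graf and Harks \cite{gh} prove that it is NP-hard to decide whether some instantaneous dynamic equilibrium has a prescribed property. Ismaili \cite{ismaili} proves PSPACE-hardness for strategic play in sequential atomic routing. Here there is no equilibrium or strategy to select, since the question concerns the unique solution of a Lipschitz differential equation.

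It is known that continuous-time neural networks \cite{hopfield} can simulate space-bounded computation; see \v{S}\'ima and Orponen \cite{so}. Section~\ref{s:comp} follows the classical scheme of a clock driving two registers, and we claim no novelty for that scheme. We give its proof because we need bounded weights and tolerance to persistent disturbances. The new step is the realization of neural dynamics by traffic.

\subsubsection*{Paper organization}
Section~\ref{s:model} defines the model and Section~\ref{s:stab} treats stability. Section~\ref{s:logit} contains the construction and the lower bound. Section~\ref{s:ex} gives two examples, and Section~\ref{s:concl} discusses limitations. The two longer proofs are in the appendices.

\section{Model description}\label{s:model}

Consider a finite acyclic directed multigraph with origin $\ori$ and destination $\des$, in which every link lies on a route from $\ori$ to $\des$. Write $\In(n)$ and $\Out(n)$ for the links entering and leaving node $n$. As in \cite{tfk}, link $l$ has length $L_l$, capacity $F_l$, critical density $C_l$, jam density $B_l>C_l$ and free-flow speed $v_l=F_l/C_l$, all positive. At density $x_l\in[0,B_l]$, its supply and demand are
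\[
s_l(x_l)=F_l\min\Bigl\{1,\frac{B_l-x_l}{B_l-C_l}\Bigr\},\qquad d_l(x_l)=\min\{v_lx_l,F_l\}.
\]
The demand at the origin is a constant $D_\ori=\Phi>0$. At any other node it is $D_n=\sum_{k\in\In(n)}d_k(x_k)$. For $n\ne\des$, nonnegative routing ratios $R_l(x)$ with $\sum_{l\in\Out(n)}R_l=1$ split this demand into \emph{requests} $R_lD_n$. The dynamics is
\begin{equation}\label{e:dyn}
\begin{aligned}
L_l\dot x_l&=\fin_l-\fout_l,\\
\fin_l&=\min\{R_lD_n,\,s_l\}, && l\in\Out(n),\\
\fout_k&=\frac{d_k}{D_n}\sum_{l\in\Out(n)}\fin_l, && k\in\In(n),\ n\ne\des,
\end{aligned}
\end{equation}
with $\fout_k=0$ when $D_n=0$, and $\fout_k=d_k$ for $k\in\In(\des)$. This is the non-FIFO proportional rule of \cite[Example~3]{lcrs}. On two parallel links it is exactly the model of \cite{tfk}.

For Lipschitz ratios the vector field is Lipschitz, because the term $s_ld_k/D_n$ is active only where $s_l\le D_n$. The box $\Omega=\prod_l[0,B_l]$ is positively invariant.

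\subsection{Routing ratios and travel times}

\begin{defi}[Locally monotone ratios]
The ratios are \emph{locally monotone} if, for every $n\neq\des$ and $l\in\Out(n)$, the function $R_l$ is Lipschitz, depends only on the densities in $\Out(n)$, and is nondecreasing in $x_j$ for $j\ne l$.
\end{defi}

\begin{defi}[Logit network]
A \emph{logit network} has travel times and ratios
\begin{equation}\label{e:logit}
\tau_l=a_l\frac{x_l}{B_l}+\frac{L_l}{v_l},\qquad
R_l=(1-\alpha)r_l^0+\alpha r_l,\qquad
r_l=\frac{r_l^0e^{-\tau_l/\eta}}{\sum_{j\in\Out(n)}r_j^0e^{-\tau_j/\eta}}
\end{equation}
for $l\in\Out(n)$. Here $a_l>0$, the fixed ratios $r_l^0>0$ sum to one at each node, $\alpha\in[0,1]$ is the penetration rate, and $1/\eta>0$ is the compliance.
\end{defi}

These are the travel times and logit ratios of \cite{tfk}, written for any number of alternatives. They are locally monotone. The model has a single commodity: at each junction, a fraction $\alpha$ of the current demand responds to the app.

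\subsection{Unsatisfied demand and nominal load}

The flow rejected at the origin is
\[
\Psi=\Phi-\sum_{l\in\Out(\ori)}\fin_l\ \ge 0 .
\]
As in \cite{tfk}, it accumulates in an access buffer, $L_A\dot x_A=\Psi$, which does not affect \eqref{e:dyn}. An equilibrium is \emph{fully transferring} if $\Psi=0$ there, and \emph{partially transferring} otherwise. Link $l$ is \emph{congested} if $x_l>C_l$.

\begin{defi}[Nominal load]
In a logit network, let $f^0$ be the flow of value $\Phi$ that splits according to $r^0$ at every node. The \emph{nominal load} is $\max_l f^0_l/F_l$.
\end{defi}

If the nominal load is at most $\eps$, then every cut has capacity at least $\Phi/\eps$. A small nominal load therefore excludes failures due to insufficient capacity or to poor fixed ratios.

\section{Equilibria and stability analysis}\label{s:stab}

Internal nodes break the monotonicity used in \cite{tfk}. Suppose that the request to link $l\in\Out(n)$ exceeds its supply. Raising $x_l$ moves requests to other links, which may accept them, and so it can \emph{lower} the densities in $\In(n)$. Global stability nevertheless survives in two cases.

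\begin{thm}[Global asymptotic stability]\label{t:stab}
Let the routing ratios be locally monotone.
\begin{itemize}
\item[(i)] If \eqref{e:dyn} has an equilibrium $x^*$ with $x_l^*<C_l$ for all $l$, then $x^*$ is globally asymptotically stable. Along every trajectory, $\Psi(t)=0$ for all large $t$.
\item[(ii)] If the network has depth one, then \eqref{e:dyn} has a globally asymptotically stable equilibrium for every $\Phi$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{a:stab}.
\end{proof}

Part (ii) contains \cite[Theorem~1]{tfk}. Part (i) confirms that recommendations and binding capacities are both needed for the behavior found in Section~\ref{s:logit}.

\begin{corol}[Each mechanism alone]\label{c:alone}
A logit network has a fully transferring, globally asymptotically stable equilibrium if $\alpha=0$ and its nominal load is less than one. The same holds for every $\alpha$ if all capacities exceed $\Phi$.
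\end{corol}
\begin{proof}
In the first case, apply Theorem~\ref{t:stab}(i) to $x^*_l=f^0_l/v_l$. In the second, process the nodes in topological order. Given the flow $D\le\Phi$ entering a node, Brouwer's theorem gives outgoing flows with $f_l=D\,R_l((f_j/v_j)_j)$. The densities $x^*_l=f_l/v_l<C_l$ form an equilibrium.
\end{proof}

The equilibrium in Theorem~\ref{t:stab}(i) is fully transferring and has no congested link. Neither property alone implies global stability.

\begin{prop}[Two equilibria at depth two]\label{p:two}
For all $\alpha,\eps\in(0,1)$, there is a four-link logit network of depth two, with penetration rate $\alpha$ and nominal load at most $\eps$, that has both
\begin{itemize}
\item a fully transferring equilibrium, and
\item an equilibrium with no congested link at which $\Psi\ge(1-\eps)\alpha\Phi$.
\end{itemize}
\end{prop}
\begin{proof}
Links $1,2$ join $\ori$ to a node $n$, link $3$ joins $\ori$ to $\des$, and link $4$ joins $n$ to $\des$. Put $\mu=\eps\alpha/8$, $\Phi=\eta=v_l=L_4=1$, $B_l=3C_l$ and
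\[
F=(3\mu,\,1/\eps,\,1/\eps,\,4\mu),\qquad (r_1^0,r_2^0,r_3^0)=(\mu^2,\mu^2,1-2\mu^2).
\]
The nominal load is at most $\eps$. Let $a_1/B_1=A$, to be chosen large, and $a_l/B_l=1$ for $l\neq1$.

Let $x^\circ=(4\mu,3\mu,1-4\mu,4\mu)$ and $\rho=(2\mu-(1-\alpha)\mu^2)/\alpha\in(0,1/4)$. Lengths enter the travel times additively. For any $A$ we can thus choose $L_1,L_2,L_3>0$ such that $(r_1,r_2,r_3)=(\rho,\rho,1-2\rho)$ at $x^\circ$. The requests at the origin are then $(2\mu,2\mu,1-4\mu)$, and all are accepted because $s_1(4\mu)=5\mu/2$. Links $1$ and $2$ both have demand $3\mu$, so each discharges $2\mu$ into link $4$. Hence $x^\circ$ is a fully transferring equilibrium.

Now fix $x_1=C_1=3\mu$. For $(x_2,x_3)\in[0,1]^2$ and large $A$,
\[
r_1\ge\frac{\rho e^{A\mu}}{\rho e^{A\mu}+e}\ge1-\mu^2.
\]
Let $(x_2,x_3)$ be a fixed point of $(R_2,R_3)$ on $[0,1]^2$. Then $x_2\le\mu^2$ and $R_1>3\mu$. Setting $x_4=3\mu+x_2<C_4$ gives an equilibrium with no congested link, and $\Psi=R_1-3\mu\ge\alpha-4\mu\ge(1-\eps)\alpha$.
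\end{proof}

\begin{rem}[Traffic interpretation of the two equilibria]
The congested equilibrium is the better one. The queue on link $1$ diverts informed drivers to link $2$, and their presence at the merge sustains the queue. Without the queue, link $1$ looks fast and attracts far more demand than it can admit.
\end{rem}

\section{Demand transfer for logit routing}\label{s:logit}

This section is devoted to the following lower bound.

\begin{thm}[Hardness of predicting partial demand transfer]\label{t:hard}
Fix rational numbers $\alpha,\eps\in(0,1)$. Given a logit network of depth three with rational parameters, penetration rate $\alpha$ and nominal load at most $\eps$, it is PSPACE-hard to distinguish between the following behaviors of the trajectory with $x(0)=0$:
\begin{itemize}
\item[(F)] $\Psi(t)=0$ for all large $t$;
\item[(P)] $\Psi(t)\ge(1-\eps)\alpha\Phi$ for all large $t$.
\end{itemize}
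This remains true when all numerators and denominators are written in unary.
\end{thm}

The buffer stays bounded in case (F) and grows linearly in case (P). Since $\eps$ is arbitrary, approximating the long-run throughput within $c\,\alpha\Phi$ is PSPACE-hard for every fixed $c<1/2$. For comparison, an equilibrium of a depth-one logit network with nominal load at most one never rejects more than $\alpha\Phi$.

\subsection{Emulation of neural systems}

Let $\sigma(z)=1/(1+e^{-z})$.

\begin{defi}[Neural system]
A \emph{neural system} with $N$ units and bound $w$ consists of rational rates $\lambda_1,\dots,\lambda_N\in(0,1]$ and input functions
\[
I_i(z)=\theta_i+\sum_{j=1}^NW_{ij}\sigma(z_j),\qquad i=0,1,\dots,N,
\]
whose coefficients are rational and satisfy $|\theta_i|+\sum_j|W_{ij}|\le w$. We call $I_0$ the \emph{readout}.
\end{defi}

\begin{thm}[Emulation]\label{t:emul}
Fix rational $\alpha,\eps\in(0,1)$ and an integer $w\ge1$, and let
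\[
Z=\Bigl\lceil \frac{4w}{\eps\alpha(1-\alpha)}\Bigr\rceil .
\]
There is an integer $K=K(\alpha,\eps,w)$ with the following property. For every neural system with $N$ units and bound $w$, the logit network constructed below has depth three, penetration rate $\alpha$ and nominal load at most $\eps$. Moreover, there are affine functions $z_1,\dots,z_N$ of its densities and a time $t_0\le1$ such that, along the trajectory with $x(0)=0$:
\begin{itemize}
\item[(a)] For $1\le i\le N$ we have $z_i(t_0)\le-Z+1$ and, for all $t\ge t_0$,
\begin{equation}\label{e:nn}
\dot z_i=\lambda_i\bigl(-z_i+I_i(z)+\omega_i(t)\bigr),\qquad|\omega_i(t)|\le\eps,\qquad |z_i|\le Z .
\end{equation}
\item[(b)] Let $T=8ZKN$ and $t\ge t_0+T$. If $I_0(z)\ge1$ throughout $[t-T,t]$, then $\Psi(t)=0$. If $I_0(z)\le-1$ throughout $[t-T,t]$, then $\Psi(t)\ge(1-\eps)\alpha\Phi$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{a:emul}.
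\end{proof}

To define the network, set
\[
\delta=\frac1{KN},\qquad \Phi=\frac{4N}{1-\alpha},\qquad\eta=\delta^2,\qquad\lambda_0=\delta,\qquad L^+=\delta+\beta\delta^2,\qquad L^-=3\delta,
\]
where $\beta$ is an integer multiple of $\delta$ within $\delta$ of $Z-\log(2(1-\alpha)\delta^2)$. The internal nodes are diverges $n_1,\dots,n_N$ and merges $m_0,\dots,m_N$. Table~\ref{tab} lists the links. There are $5N+3$ of them, plus one for each nonzero $W_{ij}$.

\begin{table}[ht]
\caption{Links of the emulating network, for $0\le i\le N$ and $1\le j\le N$.}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lllll@{}}
\hline
Link & Ends & $r^0_l$ & $L_l$ & $F_l$\\ \hline
highway $h$ & $\ori\to\des$ & $1/2-\delta^2$ & $(Z+1)\delta$ & $\Phi/\eps$\\
feeder $u_j$ & $\ori\to n_j$ & $1/(2N)$ & $(Z+2)\delta$ & $\Phi/\eps$\\
shortcut $p_0$ & $\ori\to m_0$ & $\delta^2$ & $\delta$ & $4Z\delta$\\
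shortcut $p_j$ & $n_j\to m_j$ & $\delta^2$ & $\delta$ & $4Z\delta$\\
connector $q_{ij}$, if $\pm W_{ij}>0$ & $n_j\to m_i$ & $\delta|W_{ij}|/(2\alpha)$ & $L^\pm$ & $\Phi/\eps$\\
bypasses $g_j^\pm$ & $n_j\to\des$ & see text & $L^\pm$ & $\Phi/\eps$\\
bottleneck $b_i$ & $m_i\to\des$ & $1$ & $\delta^3$ & see \eqref{e:Fb}\\ \hline
\end{tabular}
\end{center}
\end{table}

The bottleneck capacities are
\begin{equation}\label{e:Fb}
F_{b_i}=\delta\Bigl(3Z-\theta_i+\frac1\alpha\sum_j|W_{ij}|\Bigr)\in\Bigl[\frac{11}4Z\delta,\ \frac{13}4Z\delta\Bigr].
\end{equation}
Let $\Gamma_j^\pm$ consist of $g_j^\pm$ and the connectors $q_{ij}$ with $\pm W_{ij}>0$. The fixed ratio of $g_j^\pm$ is chosen so that the fixed ratios in $\Gamma_j^\pm$ sum to $(1-\delta^2)/2$. All speeds equal one, so $C_l=F_l$. The shortcuts have
\[
B_{p_i}=4Z/\lambda_i\quad(i\ge0),\qquad a_{p_0}=4Z\delta,\qquad a_{p_j}=4Z\delta^2\quad(j\ge1).
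\]
Every other link has $B_l=2C_l$ and $a_l=\delta^3$.

\begin{rem}[Traffic interpretation of the construction]
The variable $z_j$ measures the queue on shortcut $p_j$. After a short transient, this shortcut is always requested beyond its supply. Its inflow then decreases linearly with its density, which produces the term $-z_j$.

As the queue grows, informed drivers turn to the slightly longer links $\Gamma_j^+$, and the flow on these rises. This relieves the feeder and lowers its demand. The flow on the long links $\Gamma_j^-$, an almost fixed fraction of that demand, therefore falls. The two flows turn out to be approximately $1\pm\alpha\sigma(z_j)$. The connectors carry small portions of them to the merges, where they compete with the shortcuts and change their queues. This realizes weights of both signs. The network is acyclic, but spillback from the merges closes the feedback loops.
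\end{rem}

\subsection{Computation under disturbances}\label{s:comp}

From now on $w=1400$, and $z$ is any trajectory as in Theorem~\ref{t:emul}(a). We write $\sigma_i=\sigma(z_i)$. Unit $i$ is \emph{on} if $z_i\ge10$ and \emph{off} if $z_i\le-10$. These states encode $1$ and $0$, and $\sigma_i$ is then within $10^{-4}$ of the encoded value. At time $t_0$ all units are off.

All units have rate one, except unit $2$. For a unit of rate one, $I_i\ge19$ and $z_i\le10$ imply $\dot z_i\ge8$. This gives the following \emph{switching rule}.
\begin{quote}
During an interval on which $I_i\ge19$, unit $i$ is on after at most $Z$ time units, and once on it stays on. The same holds for $I_i\le-19$ and the state off.
\end{quote}

The first two units form a clock. For an integer $H\ge Z$, put $\xi=\sigma_2$ and
\begin{equation}\label{e:clock}
I_1=200+400\sigma_1-800\xi,\qquad I_2=20\sigma_1-10,\qquad\lambda_2=\frac1{10ZH}.
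\end{equation}

\begin{lem}[Clock]\label{l:clock}
We have $|\dot\xi|\le1/(20H)$. There are times $t_0<t_1<t_2<\cdots$, with $\xi(t_k)=1/2$ for $k\ge1$, such that on $[t_k,t_{k+1}]$:
\begin{itemize}
\item if $k$ is odd, then $\xi\ge1/2$ and $\max\xi\ge0.7$;
\item if $k$ is even, then $\xi\le1/2$ and $\min\xi\le0.3$.
\end{itemize}
In particular, $t_{k+1}-t_k\ge4H$.
\end{lem}
\begin{proof}
The speed bound follows from $|\dot z_2|\le\lambda_2(Z+11)\le2Z\lambda_2$ and $\sigma'\le1/4$.

Start from a time at which unit $1$ is off and $\xi\le0.3$, such as $t_0$. While $z_1\le-1$ we have $I_2<-4$, so $\dot z_2\le-\lambda_2$ whenever $z_2\ge-2$. Thus $\xi$ stays at most $0.3$. If $z_1<-1$ held forever, then eventually $\xi\le\sigma(-2)<0.2$ and $I_1\ge40$, contradicting the switching rule. So $z_1$ reaches $-1$, with $\xi\le0.3$ up to that time.

For the next $Z$ time units, $\xi\le0.35$. During this period, $z_1\ge-1$ implies $I_1\ge400\sigma(-1)-80>19$. Hence $z_1$ rises at speed at least $8$ until unit $1$ is on, which happens within the period. After that, as long as $\xi\le0.7$, we have $I_1>19$ and unit $1$ stays on, so $\dot z_2\ge\lambda_2$. Therefore $\xi$ increases to $0.7$, crossing $1/2$ exactly once.

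Now unit $1$ is on and $\xi\ge0.7$. Both $I_1$ and $I_2$ change sign under $(z_1,z_2)\mapsto(-z_1,-z_2)$, so the mirrored argument returns us to the starting situation. Repeating proves the lemma.
\end{proof}

Let $G:\{0,1\}^\nu\to\{0,1\}^\nu$ be given by a circuit of two-input NOR gates. Represent a gate with inputs $a,a'$ by a unit with input function $20-40\sigma_a-40\sigma_{a'}$.

Add two registers $X$ and $Y$ of $\nu$ bits each. Each register has an \emph{enable} unit, with input function $160-400\xi$ for $X$ and $400\xi-240$ for $Y$. A bit with enable unit $c$ and data source $a$ consists of three units, called set, reset and memory:
\begin{equation}\label{e:latch}
\begin{gathered}
I_{\rm set}=40(\sigma_c+\sigma_a-\tfrac32),\qquad I_{\rm reset}=40(\sigma_c-\sigma_a-\tfrac12),\\
I_{\rm mem}=40(\sigma_{\rm mem}+\sigma_{\rm set}-\sigma_{\rm reset}-\tfrac12).
\end{gathered}
\end{equation}
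The value of a bit is the state of its memory unit. The circuit reads the memory units of $X$, and its outputs are the data sources of $Y$. The memory units of $Y$ are the data sources of $X$. Let $N$ be the total number of units and take $H=NZ\ge3Z$. All input functions respect the bound $w$.

\begin{lem}[Iteration of a circuit]\label{l:iter}
At each $t_k$, all enable, set and reset units are off, and every memory unit is on or off. Over $[t_k,t_{k+1}]$ the registers perform the assignment $Y\leftarrow G(X)$ if $k$ is odd, and $X\leftarrow Y$ if $k$ is even. A bit that the assignment does not change keeps its value throughout the interval.
\end{lem}
\begin{proof}
The switching rule and \eqref{e:latch} give three facts. If the enable unit is off, then set and reset are driven off, whatever the data. If the data source is on, then reset is driven off, whatever the enable unit does. If reset is off, then a memory unit that is on stays on, whatever set does. The last two facts also hold with the states of the data source and memory reversed and with set and reset exchanged.

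We argue by induction, starting from $t_0$, when all units are off. Let $k$ be odd. Since $\xi\ge1/2$, the enable unit of $X$ stays off, and $X$ keeps its value. By the switching rule, applied in topological order, all gates hold their correct values from time $t_k+H$ to time $t_{k+1}$.

During the first and the last $H$ time units of the interval, $\xi\le0.55$, which drives the enable unit of $Y$ off. In particular, $Y$ and its set and reset units keep their states until $t_k+H$.

Consider a bit of $Y$ whose data source is on from that time; the other case is symmetric. Its reset unit stays off until $t_{k+1}$, so its memory cannot leave the state on. Since $\xi$ reaches $0.7$, there is a subinterval of length $H$, after $t_k+H$, on which $\xi\ge0.65$. There the enable, set and memory units turn on in succession. During the last $H$ time units, the enable unit and then the set unit turn off.

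For even $k$, exchange the two registers. The data sources are now constant on the whole interval, so no initial waiting period is needed. This also covers $k=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
Consider a deterministic polynomial-space Turing machine and an input. In polynomial time one can build a circuit $G$ that performs one step of the machine, with the initial configuration encoded as $0$. Let the first bit be a flag that is set on acceptance and never cleared. The input is accepted exactly when the flag of $G^k(0)$ equals $1$ for all large $k$. Otherwise the flag is always $0$.

Build the neural system of Lemma~\ref{l:iter}, with readout $I_0=2-4\sigma_a$, where $a$ is the memory unit of the flag in $X$. If the input is accepted, then $I_0\le-1$ for all large $t$. Otherwise $I_0\ge1$ for all $t\ge t_0$. Theorem~\ref{t:emul}(b) gives (P) in the first case and (F) in the second.

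The numbers $Z$ and $K$ are constants, the weights are bounded integers, and $1/\lambda_2=10Z^2N$. Every parameter of the network is thus a ratio of integers bounded by a polynomial in $N$, and is computable in polynomial time.
\end{proof}

\begin{rem}[Compliance and end-to-end travel times]\label{r:end}
Multiplying $\eta$ and all $L_l$ and $a_l$ by a common factor only rescales time. So Theorem~\ref{t:hard} holds for any prescribed rational compliance.

The app may also announce travel times to the destination. Add to each $\tau_l$ in \eqref{e:logit} any Lipschitz estimate of the remaining time that lies between the smallest and largest current travel times of paths from the head of $l$ to $\des$. The added term is zero for the highway and bypasses, at most $2\delta^3$ for shortcuts and connectors, and nonnegative for feeders. The estimates of Appendix~\ref{a:ratios} are unchanged, so Theorems~\ref{t:hard} and~\ref{t:emul} hold for this variant too.
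\end{rem}

\section{Two examples}\label{s:ex}

Fix rational $\alpha,\eps\in(0,1)$. Both examples are logit networks of depth three, with penetration rate $\alpha$ and nominal load at most $\eps$, started from $x(0)=0$. By Corollary~\ref{c:alone}, both become globally stable and fully transferring when the app is switched off.

\begin{corol}[Persistent oscillation]\label{c:osc}
There is such a network with $17$ links in which $\Psi=0$ and $\Psi\ge(1-\eps)\alpha\Phi$ each hold on infinitely many disjoint time intervals of a fixed positive length. In particular, the densities do not converge.
\end{corol}
\begin{proof}
Take only the two clock units \eqref{e:clock}, with readout $I_0=20\xi-10$. There are four nonzero weights, hence $5\cdot2+3+4=17$ links. Since $K$ does not depend on the rates, we may choose $H=T$. For $k\ge1$, Lemma~\ref{l:clock} gives a subinterval of $[t_k,t_{k+1}]$ of length $2T$ on which $I_0\ge3$ if $k$ is odd, and $I_0\le-3$ if $k$ is even. Apply Theorem~\ref{t:emul}(b) on its second half.
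\end{proof}

\begin{corol}[Exponentially delayed failure]\label{c:late}
There is a constant $c=c(\alpha,\eps)$ such that, for every integer $\nu\ge1$, some such network with at most $c\nu$ links satisfies
\[
\Psi(t)=0\quad\text{for }c\nu\le t\le2^\nu,\qquad\Psi(t)\ge(1-\eps)\alpha\Phi\quad\text{for all large }t.
\]
Its parameters are ratios of integers bounded by a polynomial in $\nu$.
\end{corol}
\begin{proof}
In the proof of Theorem~\ref{t:hard}, let $G$ increment a $\nu$-bit counter and set the flag on overflow. Then $N$, $T$ and the number of nonzero weights are $O(\nu)$. By Lemmas~\ref{l:clock} and~\ref{l:iter}, the flag is off from $t_0$ until at least time $2^\nu$, and is eventually on forever.
\end{proof}

\section{Conclusion}\label{s:concl}

With locally monotone ratios, the stability theorem of \cite{tfk} extends to all parallel links and to all acyclic networks with an equilibrium strictly below the critical densities. Uniqueness of the equilibrium can fail at depth two. At depth three convergence can fail as well, and the explicit thresholds of \cite{tfk} have no polynomial-time counterpart unless $\mathrm P=\mathrm{PSPACE}$. Neither a small penetration rate nor a large spare capacity removes this obstruction.

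These are worst-case results. The construction uses very unequal capacities and storage volumes, and we do not claim that its parameters are realistic. Its negative weights rely on the mixture of responsive and fixed choices at each junction. It therefore does not cover $\alpha=1$, or models that track informed and uninformed drivers as separate commodities. We leave these cases open, together with the complexity of prediction at depth two.

\appendix

\section{Proof of Theorem~\ref{t:stab}}\label{a:stab}

Let $\varphi_t$ be the flow of \eqref{e:dyn} and let $\mathcal A=\bigcap_{t\ge0}\varphi_t(\Omega)$. This nonempty compact set is the union of the trajectories that stay in $\Omega$ for all real times. The compact sets $\varphi_t(\Omega)$ decrease to $\mathcal A$. So if $\mathcal A$ is a single point, that point attracts $\Omega$ uniformly and is a globally asymptotically stable equilibrium.

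We use two observations. First, $\dot x_l=0$ at any point where $x_l$ attains its minimum or maximum over $\mathcal A$. Second, if $y\le y'$ and $S=\{l\in\Out(n):y_l<y'_l\}$, then
\begin{equation}\label{e:sum}
\sum_{l\in S}R_l(y)\ge\sum_{l\in S}R_l(y').
\end{equation}
Indeed, $R_j(y)\le R_j(y')$ for $j\in\Out(n)\setminus S$, and the ratios sum to one.

\subsection{Networks with a free-flow equilibrium}

At $x^*$ we have $\fin_l=\fout_l\le v_lx_l^*<F_l=s_l$. So every request is strictly below the corresponding supply, and $f_l^*:=v_lx_l^*=R_l(x^*)D_n(x^*)$ defines a flow of value $\Phi$. In particular, $\Psi=0$ near $x^*$. It remains to show that $\mathcal A=\{x^*\}$.

We first prove that $x\ge x^*$ on $\mathcal A$. Put $y_l=\min\{x_l^*,\min_{x\in\mathcal A}x_l\}$ and suppose $y\ne x^*$. Let $n$ be the first node in a topological order for which $S=\{l\in\Out(n):y_l<x_l^*\}$ is nonempty. Then $D_n(x)\ge D_n(x^*)$ on $\mathcal A$. For $l\in S$, choose $x\in\mathcal A$ with $x_l=y_l$. At this point,
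\[
F_l>v_ly_l\ge\fout_l=\fin_l=\min\{R_l(x)D_n(x),F_l\}.
\]
Since $x\ge y$ and $x_l=y_l$, it follows that $v_ly_l\ge R_l(y)D_n(x^*)$. Summing over $S$ and using \eqref{e:sum} gives $\sum_Sv_ly_l\ge\sum_Sv_lx_l^*$, a contradiction.

Next let $M(x)=\sum_lL_lx_l$. On $\mathcal A$ we have $D_\des(x)\ge D_\des(x^*)=\Phi$, so
\[
\dot M=\Phi-\Psi-D_\des(x)\le0 .
\]
Consider a trajectory in $\mathcal A$ along which $M$ is constant. Call link $l$ \emph{settled} if $x_l\equiv x_l^*$ and $\fout_l\equiv f_l^*$ along it. Since $D_\des\equiv\Phi$, $x\ge x^*$ and $x^*_l<C_l$, all links entering $\des$ are settled.

Suppose that all links leaving an internal node $n$ are settled. Their inflows equal $f_l^*<s_l$, so all requests at $n$ are accepted and $D_n\equiv D_n(x^*)$. Hence all links entering $n$ are settled. By reverse topological induction, the trajectory is identically $x^*$.

Finally, take any trajectory in $\mathcal A$. Its limit set as $t\to-\infty$ is invariant, and $M$ is constant on it, so this set is $\{x^*\}$. Therefore $M(x(t))\le M(x^*)$ for all $t$. Together with $x(t)\ge x^*$, this gives $x(t)=x^*$.

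\subsection{Parallel links}

If $x_l>C_l$, then $L_l\dot x_l\le s_l-F_l<0$. Hence $x_l\le C_l$ on $\mathcal A$. Let $\underline x$ and $\overline x$ be the coordinatewise minimum and maximum of $\mathcal A$, and let $S=\{l:\underline x_l<\overline x_l\}$. For $l\in S$ we have $v_l\underline x_l<F_l$. Evaluating $\dot x_l=0$ at a minimizer and at a maximizer of $x_l$ gives
\[
\Phi R_l(\underline x)\le v_l\underline x_l<v_l\overline x_l\le\Phi R_l(\overline x).
\]
Summing over $S$ contradicts \eqref{e:sum} unless $S$ is empty. \qed

\section{Proof of Theorem~\ref{t:emul}}\label{a:emul}

All constants in $O(\cdot)$ depend only on $\alpha,\eps,w$, and not on $N$, $K$, the rates or time. Inequalities are asserted for $K$ large enough in terms of $\alpha,\eps,w$. This makes both $\delta$ and $\Phi\delta=4/((1-\alpha)K)$ as small as needed. In particular, $\delta<L^+\le2\delta$.

The fixed ratios of the connectors leaving $n_j$ sum to at most $(N+1)w\delta/(2\alpha)\le w/(\alpha K)$. So the bypasses have positive fixed ratios, and the network is well defined. Its longest routes have the form $\ori\to n_j\to m_i\to\des$.

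Under $f^0$, each link carries at most $\Phi$, each feeder carries $2/(1-\alpha)$, and each shortcut carries at most $\Phi\delta^2\le\eps\delta$. Each bottleneck carries at most
\[
\eps\delta+\frac{w\delta}{\alpha(1-\alpha)}\le\eps\delta(1+Z/4)\le\eps F_{b_i}.
\]
Thus the nominal load is at most $\eps$.

\subsection{Routing ratios}\label{a:ratios}

For $0\le i\le N$, put $\hat z_i=-Z+\lambda_ix_{p_i}\in[-Z,3Z]$. Then
\[
\tau_{p_j}=\delta+\eta(Z+\hat z_j)\quad(j\ge1),\qquad\tau_{p_0}=L_h+\delta\hat z_0,
\]
and $\tau_l/\eta=L_l/\eta+O(\delta)$ for every other link.

At $n_j$, multiply the logit weights $r_l^0e^{-\tau_l/\eta}$ by $e^{L^+/\eta}$, and write $E=(1-\alpha)e^{\hat z_j}$. The weights become $r_l^0(1+O(\delta))$ on $\Gamma_j^+$ and $r_l^0O(\delta)$ on $\Gamma_j^-$. The weight of $p_j$ becomes
\[
\delta^2e^{\beta-Z-\hat z_j}=\frac{1+O(\delta)}{2E}.
\]
Their total is $\frac12(1+1/E)(1+O(\delta))$. Hence, up to $O(\delta)$, the quotient $R_l/r_l^0$ equals $1-\alpha+2\alpha E/(1+E)$ on $\Gamma_j^+$ and $1-\alpha$ on $\Gamma_j^-$. Define
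\[
\gamma(z)=\frac{1-\alpha}{1-\alpha\sigma(z)}\in[1-\alpha,1].
\]
A direct calculation gives $\gamma(\hat z_j)=1-\alpha+\alpha E/(1+E)$. Therefore
\begin{equation}\label{e:Rpm}
R_l=r_l^0\Bigl[\gamma(\hat z_j)\bigl(1\pm\alpha\sigma(\hat z_j)\bigr)+O(\delta)\Bigr]\quad(l\in\Gamma_j^\pm),\qquad R_{p_j}\ge\frac{\alpha}{4}e^{-3Z}.
\end{equation}

At the origin, multiply the weights by $e^{L_h/\eta}$. They become $\frac12+O(\delta)$ for $h$, $r^0_{u_j}O(\delta)$ for $u_j$, and $\delta^2e^{-\hat z_0/\delta}$ for $p_0$. Writing $P=\Phi R_{p_0}$ for the request to $p_0$, we obtain
\begin{equation}\label{e:origin}
\Phi R_{u_j}=2+O(\delta),\qquad P=(1+O(\delta))\,\psi(\hat z_0),
\end{equation}
where
\[
\psi(z)=(1-\alpha)\Phi\delta^2+\frac{\alpha\Phi}{1+e^{z/\delta}/(2\delta^2)}.
\]
The function $\psi$ is decreasing, and
\begin{equation}\label{e:psi}
\psi(-\tfrac12)\ge(1-O(\delta))\alpha\Phi,\qquad\psi(0)\le2\Phi\delta^2\le\delta .
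\end{equation}

\subsection{An invariant region}

Let $Q_i=\sum_jL_{q_{ij}}x_{q_{ij}}$ be the volume on the connectors entering $m_i$, and let $J_i=\sum_j\fin_{q_{ij}}$ be their total inflow. We claim that the polytope in $\Omega$ defined by
\begin{equation}\label{e:inv}
x_{b_i}\le F_{b_i},\qquad x_h\le\Phi,\qquad x_{g_j^\pm}\le\Phi,\qquad x_{u_j}\le\frac3{1-\alpha},\qquad Q_i\le12Z\delta^2
\end{equation}
is positively invariant.

In this region, each link of capacity $\Phi/\eps$ has density at most $\Phi$ and receives a request of at most $\Phi$. It therefore accepts its request and has demand $x_l$. Also $s_{b_i}=F_{b_i}$, and \eqref{e:Rpm} gives
\[
J_i\le\frac{w\delta}{2\alpha}\,(2+O(\delta))\,\frac3{1-\alpha}\le Z\delta .
\]
We check that the vector field does not point outward on any face.
\begin{itemize}
\item On the first three types of face, the outflow equals the stated bound and the inflow does not exceed it.
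\item If $x_{u_j}=3/(1-\alpha)$, the outflow into $\Gamma_j^+\cup\Gamma_j^-$ is at least $3(1-\delta^2)$, while the inflow is $2+O(\delta)$.
\item If $Q_i=12Z\delta^2$, the connectors entering $m_i$ have total demand at least $Q_i/(3\delta)=4Z\delta$. This exceeds $F_{b_i}$ and is at least $d_{p_i}$. They thus discharge at least $F_{b_i}/2>Z\delta\ge J_i$.
\end{itemize}
This proves the claim, so the trajectory from $x(0)=0$ always satisfies \eqref{e:inv}.

For $0\le i\le N$, define
\[
z_i=\hat z_i+\lambda_iQ_i/\delta=-Z+\frac{\lambda_i}{\delta}\bigl(L_{p_i}x_{p_i}+Q_i\bigr).
\]
This variable measures the total volume on the links entering $m_i$. Conservation of vehicles gives
\begin{equation}\label{e:mass}
\dot z_i=\frac{\lambda_i}\delta\bigl(\fin_{p_i}+J_i-\fin_{b_i}\bigr),\qquad|\dot z_i|\le5Z .
\end{equation}
Moreover, $z_i\ge-Z$ and $0\le z_i-\hat z_i\le12Z\lambda_i\delta$. This difference is $O(\delta)$ for $i\ge1$ and $O(\delta^2)$ for $i=0$. Hence \eqref{e:Rpm} and \eqref{e:origin} remain valid with $z$ in place of $\hat z$.

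\subsection{Feeders and shortcuts}

By \eqref{e:Rpm}, the ratios on $\Gamma_j^+\cup\Gamma_j^-$ sum to $\gamma(z_j)+O(\delta)$. Since $\fin_{p_j}\le4Z\delta$,
\[
(Z+2)\delta\,\dot x_{u_j}=2-\gamma(z_j)x_{u_j}+O(\delta).
\]
By \eqref{e:mass}, the function $2/\gamma(z_j(t))$ has derivative $O(1)$. So $y=x_{u_j}-2/\gamma(z_j)$ satisfies $(Z+2)\delta\dot y=-\gamma(z_j)y+O(\delta)$. As $\gamma\ge1-\alpha$,
\[
|y(t)|\le\frac2{1-\alpha}\exp\Bigl(-\frac{(1-\alpha)t}{(Z+2)\delta}\Bigr)+O(\delta).
\]
For $t\ge\sqrt\delta$ we thus have $x_{u_j}=2/\gamma(z_j)+O(\delta)\ge1$. By \eqref{e:Rpm}, the inflow of a connector $q_{ij}\in\Gamma_j^\pm$ is then
\[
\frac{\delta|W_{ij}|}{\alpha}\bigl(1\pm\alpha\sigma(z_j)+O(\delta)\bigr).
\]
Summing over $j$ and using \eqref{e:Fb}, we find
\begin{equation}\label{e:J}
J_i-F_{b_i}=\delta\bigl(I_i(z)-3Z+O(\delta)\bigr),\qquad t\ge\sqrt\delta .
\end{equation}

For $t\ge\sqrt\delta$ and $j\ge1$, the request to $p_j$ is at least $\alpha e^{-3Z}/4>F_{p_j}$, so $\fin_{p_j}=s_{p_j}$. The request to $p_0$ exceeds $F_{p_0}$ whenever $x_{p_0}\le C_{p_0}$, because then $z_0\le-1/2$ and \eqref{e:psi} applies. Consequently, for every $i\ge0$ and $t\ge\sqrt\delta$,
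\[
x_{p_i}\le C_{p_i}=4Z\delta\quad\Longrightarrow\quad\dot x_{p_i}\ge\frac{F_{p_i}-F_{b_i}}\delta\ge\frac{3Z}4 .
\]
Put $t_0=2\sqrt\delta$. For all $t\ge t_0$ we have $x_{p_i}\ge C_{p_i}$. Hence $d_{p_i}>F_{b_i}$, so $\fin_{b_i}=F_{b_i}$, and
\begin{equation}\label{e:s}
s_{p_i}=\frac{\delta(3Z-\hat z_i)}{1-\lambda_i\delta}=\delta\bigl(3Z-z_i+O(\delta)\bigr).
\end{equation}
Substituting \eqref{e:J} and \eqref{e:s} into \eqref{e:mass} yields, for $t\ge t_0$,
\begin{align}
\dot z_j&=\lambda_j\bigl(-z_j+I_j(z)+O(\delta)\bigr),\qquad j\ge1,\label{e:zj}\\
\dot z_0&=\min\{P,s_{p_0}\}+\delta\bigl(I_0(z)-3Z+O(\delta)\bigr)\le\delta\bigl(-z_0+I_0(z)+O(\delta)\bigr).\label{e:z0}
\end{align}
By \eqref{e:mass}, $z_i(t_0)\le-Z+10Z\sqrt\delta\le-Z+1$. Since $|I_i|\le w<Z-1$, equations \eqref{e:zj} and \eqref{e:z0} keep $z_i\le Z$ for all $i\ge0$. This proves (a).

\subsection{Demand transfer at the origin}

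The highway and the feeders accept their requests, so $\Psi=\max\{P-s_{p_0},0\}$. Recall that $|z_0|\le Z$ and that $T=8Z/\delta$.

Suppose that $I_0\le-1$ on $[t-T,t]$. By \eqref{e:z0}, $\dot z_0\le-\delta/4$ on this interval whenever $z_0\ge-1/2$. Hence $z_0(t)\le-1/2$, and \eqref{e:origin} and \eqref{e:psi} give
\[
\Psi(t)\ge(1-O(\delta))\alpha\Phi-4Z\delta\ge(1-\eps)\alpha\Phi .
\]

Suppose instead that $I_0\ge1$ on $[t-T,t]$. By \eqref{e:psi}, there is $\zeta\in(-1/2,0)$ with $\psi(\zeta)=(3Z-\frac12)\delta$. When $z_0\le\zeta$, both $P$ and $s_{p_0}$ are at least $(3Z-\frac12-O(\delta))\delta$, so \eqref{e:z0} gives $\dot z_0\ge\delta/4$. Hence $z_0(t)\ge\zeta$, and two cases remain.
\begin{itemize}
\item If $\zeta\le z_0(t)\le0$, then $P\le(3Z-\frac12+O(\delta))\delta$ and $s_{p_0}\ge(3Z-O(\delta))\delta$.
\item If $0\le z_0(t)\le Z$, then $P\le2\delta$ and $s_{p_0}\ge(2Z-O(\delta))\delta$, where $Z\ge16$.
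\end{itemize}
In both cases $P<s_{p_0}$, so $\Psi(t)=0$. This proves (b). \qed

\end{document}
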